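\documentclass[10pt,twoside]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{geometry}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{A Criterion of Order Eight for the Dyson Equation\\
and the Non-Commutative Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when a sum of non-commuting variables is described by the Dyson equation, that is, by an operator-valued semicircle law. For Gaussian sums with bounded mean and variance, including Gaussian matrices with arbitrary correlations, we prove that the averaged resolvent law at a fixed non-real point holds if and only if one explicit quantity of order eight tends to zero. The estimates are dimension-free, and the exponents of this quantity are optimal. By the Lindeberg method, the resulting approximation of the spectral measure extends to sums that satisfy the singleton and Lyapunov conditions. We deduce an eighth moment theorem with a polynomial rate. For centered real symmetric Gaussian matrices with non-negatively correlated entries, and for Cayley graphs of growing degree on minimal generating sets, convergence of the normalized eighth moment to $14$ implies the semicircle law.
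\end{abstract}

\section{Introduction}

Voiculescu's Central Limit Theorem (CLT) says that a sum of many small free variables is approximately semicircular (\cite{V85}). In the operator-valued version (\cite{V95}), the limit is described by a quadratic equation for the resolvent, known in random matrix theory as the Dyson equation. Both conclusions hold for many sums whose terms are not free, and it is natural to ask which property of the terms is responsible.

Kargin (\cite{K07}) used the Lindeberg method to replace freeness by three families of moment identities, which he called Condition A. He verified them for the generators of a small cancellation group and asked about the multivariate case. Later work treats free mixing conditions (\cite{Au}), variables that are free with amalgamation (\cite{BM}), and mixtures of classical and free independence (\cite{COY}). For random matrices, the Dyson equation has been justified when correlations decay (\cite{AEK}, \cite{EKS}), and when the covariance matrix of the entries has small norm (\cite{BBH}, building on \cite{Tr}). These hypotheses are sufficient but not necessary.

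In this paper we give a condition which, for Gaussian sums with bounded mean and variance, is necessary and sufficient for the averaged resolvent law. One solves the Dyson equation, inserts the solution into a single mixed moment of order eight, and checks whether the result is small. The Lindeberg method then gives a CLT in which only the first part of Condition A is retained. In the semicircle case, the other two parts are replaced by the smallness of two numbers. When certain mixed moments are non-negative, both numbers are controlled by the eighth moment of the sum itself. This gives an analogue of the fourth moment theorems for chaoses (\cite{NP}, \cite{KNPS}). For example, Cayley graphs of growing degree on minimal generating sets obey the semicircle law as soon as their girth is at least nine. The usual argument for graphs (\cite{Mc}) requires control of cycles of every length. Particular groups were treated in \cite{Bi}, \cite{Fe} and \cite{K07}.

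The proof splits the Gaussian sum into a creation and an annihilation operator. The moment of order eight measures how far the creation operator is from an isometry on smooth vectors, and an energy estimate turns this into a bound on the resolvent.

The closest work is that of Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang (\cite{BKNPW}). The splitting, the commutation identity (\ref{comm}) and the block matrices $M_b$ below appear there, and weighted estimates for creation operators go back to Lehner (\cite{Le}). In \cite{BKNPW}, the largest eigenvalue of $M_b$ gives upper bounds on operator norms. We use the $L^4$ norm of $M_b$, which can be small when the largest eigenvalue is not, and we obtain two-sided estimates for the resolvent. The two quantities are related as the second eigenvalue and the number of four-cycles are in the theory of quasi-random graphs (\cite{CGW}).

Section 2 fixes the notation and states the results. Section 3 gives examples which show in what sense they are sharp. The proofs are in Section 4, and Section 5 contains some final remarks.

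\section{Background and Main Theorem}

Let $\mathcal A$ be a von Neumann algebra with a faithful normal tracial state $E$. We write $\|x\|$ for the operator norm, $\|x\|_p=(E|x|^p)^{1/p}$, and $\im x=(x-x^*)/2i$. For block matrices with entries in $\mathcal A$, the $L^p$ norms are taken with respect to $\Tr\otimes E$, where $\Tr$ is not normalized. The spectral measure of a self-adjoint $x$ with respect to $E$ is $\mu_x$. The semicircle law of variance one is $\mu_{SC}$, and $\rho$ is the Kolmogorov distance. The letters $C$ and $c$ denote positive absolute constants.

Let $X_0,X_1,\dots,X_N\in\mathcal A$ be self-adjoint, and let $g_1,\dots,g_N$ be independent standard Gaussian scalars. Summation indices run from $1$ to $N$. We study the two sums
\[
S=X_0+\sum_i X_i,\qquad G=X_0+\sum_i g_iX_i .
\]
The average over the $g_i$ is denoted by $\Av$. If $u$ depends on the $g_i$, then $\|u\|_2^2=\Av E(u^*u)$. Every Hermitian matrix with jointly Gaussian entries has the form $G$, with $E$ the normalized trace, and in that case $\mu_G$ is its empirical eigenvalue distribution. Put
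\[
\Phi(b)=\sum_i X_ibX_i,\qquad V=\Phi(1),\qquad \Lambda=\sum_i\|X_i\|_3^3 .
\]
For the sum $S$ we need the singleton condition (see \cite{BS}), which is the first part of Condition A.

\begin{condition}[S]
For every $i\ge1$, $E(X_iW)=0$ whenever $W$ belongs to the unital algebra generated by the $X_j$ with $0\le j\le N$, $j\ne i$.
\end{condition}

Let $z$ be a complex number with $\eta=\im z>0$. By \cite{HRS}, the \emph{Dyson equation}
\begin{equation}\label{dyson}
m^{-1}=z-X_0-\Phi(m)
\end{equation}
has a unique solution $m=m(z)\in\mathcal A$ such that $-\im m$ is positive and invertible. It is the $\mathcal A$-valued Cauchy transform of $X_0\otimes1+\sum_iX_i\otimes s_i$, where the $s_i$ are free semicircle variables. Let $R=(z-G)^{-1}$ and
\[
\Delta(z)=\sup\left\{\|\Phi((R-m)Y)\|_2:\ Y\in\mathcal A,\ \|Y\|\le1\right\}.
\]
We say that a sequence of Gaussian sums obeys the \emph{averaged law} at $z$ if $\Delta(z)\to0$. For $Y=1$ this says that $\Phi(R)$ can be replaced by $\Phi(m)$, which is the approximation that leads to (\ref{dyson}). For the Gaussian unitary ensemble $\Phi=E$, and we recover the usual statement that $E((R-m)Y)$ is small for all bounded deterministic $Y$.

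Our criterion involves the deterministic quantity
\begin{equation}\label{Q}
Q(b)=\sum_{j,k}\|\Phi(bX_jX_kb^*)\|_2^2,\qquad b\in\mathcal A .
\end{equation}
In particular,
\begin{equation}\label{Q1}
Q(1)=\sum_{i,j,k,l}E\left(X_iX_jX_kX_iX_lX_kX_jX_l\right).
\end{equation}
Let $M_b$ be the block matrix whose $(j,i)$ entry is $X_ibX_j$. Then $M_b^*=M_{b^*}$, and the $(j,k)$ entry of $M_bM_b^*$ is $\Phi(bX_jX_kb^*)$. Therefore
\begin{equation}\label{QM}
Q(b)=\|M_b\|_4^4\qquad\text{and}\qquad Q(\im b)\le Q(b).
\end{equation}

\begin{theorem}\label{main}
Suppose that $V\le1$ and $0<\eta\le1$, and let $m=m(z)$.\newline
(i) For the Gaussian sum,
\[
\frac{c\,\eta^{5}}{1+\|z-X_0\|}\;Q(m)^{1/2}\ \le\ \Delta(z)\ \le\ C\eta^{-7}Q(m)^{1/4},
\]
and $\|\Av R-m\|_2\le C\eta^{-7}Q(m)^{1/4}$. In particular, if $z$ is fixed and $\|X_0\|$ stays bounded, then the averaged law holds at $z$ if and only if $Q(m(z))\to0$.\newline
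(ii) If Condition S holds, then
\[
\left|E\left((z-S)^{-1}\right)-E(m)\right|\le C\eta^{-7}Q(m)^{1/4}+3\eta^{-4}\Lambda .
\]
\end{theorem}

Let us compare this with the hypothesis of \cite{BBH}, which is that the norm $v^2$ of the covariance matrix of the entries of $G$ is small. The map $b\mapsto v^2\Tr(b)1-\Phi(b)$ is completely positive, and the Gram matrix $(\Tr(bX_jX_kb^*))_{j,k}$ has norm at most $v^2\|b\|^2$. Hence $\|M_b\|\le v^2\|b\|$. Since $\|M_b\|_2\le\|b\|$ when $V\le1$, we get $Q(m)\le(v/\eta)^4$. So our condition holds whenever $v\to0$. On the other hand, the estimates in \cite{BBH} are in operator norm, while ours are in $L^2$.

In the semicircle case no bound on $\|V\|$ is needed.

\begin{theorem}\label{BE}
Let $X_0=0$ and $\varepsilon=Q(1)^{1/4}+\|V-1\|_4$. Then $\Av\rho(\mu_G,\mu_{SC})\le C\varepsilon^{1/8}$. If Condition S holds, then $\rho(\mu_S,\mu_{SC})\le C(\varepsilon+\Lambda)^{1/8}$.
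\end{theorem}

This contains the CLT of \cite{K07}, where $E(V)=1$ and $\|X_i\|_p=O(N^{-1/2})$ for every $p$. Indeed, Condition A makes the variables $X_i^2-E(X_i^2)$ orthogonal, so $V\to1$ in $L^2$, and by interpolation in $L^4$. It also annihilates every term of (\ref{Q1}) with four distinct indices, so $Q(1)=O(1/N)$. There is a multivariate version as well.

\begin{corollary}\label{multi}
Fix $k$. For each $N$, let $X_i^s$, $i\le N$, $s\le k$, be self-adjoint variables with $\|X_i^s\|=O(N^{-1/2})$ uniformly. Suppose that\newline
(i) each $X_i^s$ is orthogonal to the unital algebra generated by the $X_j^t$ with $j\ne i$;\newline
(ii) $\|\sum_iX_i^sX_i^t-\delta_{st}\|_2\to0$ for all $s,t$;\newline
(iii) $Q(1)$, computed for the family of all $kN$ variables, tends to zero.\newline
Then the joint moments of the sums $S^s=\sum_iX_i^s$ converge to those of $k$ free semicircle variables.
\end{corollary}

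Recall that the eighth moment of $\mu_{SC}$ is $14$. A generating set $f_1,\dots,f_N$ of a group is \emph{minimal} if no $f_i$ belongs to the subgroup generated by the others. On the group algebra, $E$ is the coefficient of the identity.

\begin{theorem}[Eighth moment theorem]\label{eight}
(i) Let $G$ be a centered real symmetric Gaussian matrix, of any size, in which any two entries have non-negative covariance. Suppose that $\Av E(G^2)=1$. Then $\Av E(G^8)\ge14$ and
\[
\Av\rho(\mu_G,\mu_{SC})\le C\left(\Av E(G^8)-14\right)^{1/32}.
\]
(ii) Let $f_1,\dots,f_N$ be a minimal generating set of a group, let $D$ be the number of elements in $F=\{f_1^{\pm1},\dots,f_N^{\pm1}\}$, and let $S=D^{-1/2}\sum_{f\in F}f$. Then
\[
\rho(\mu_S,\mu_{SC})\le C\left(|E(S^8)-14|+D^{-1}\right)^{1/32}.
\]
As $D\to\infty$, $\mu_S$ converges to $\mu_{SC}$ if and only if $E(S^8)\to14$. If the Cayley graph has girth at least nine, then $\rho(\mu_S,\mu_{SC})\le CD^{-1/32}$.
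\end{theorem}

Part (ii) covers finite groups, for which the trivial representation forces the largest eigenvalue of $M_1$ to be at least one.

\section{Examples}

\begin{example}\label{ex1}
The exponents $1/2$ and $1/4$ in Theorem \ref{main} are optimal.
\end{example}

Take $X_0=0$ and $z=i$. In both models below $V=1$, so $m$ is the Cauchy transform $m_{SC}(z)$ of $\mu_{SC}$.

For the $n\times n$ Gaussian unitary ensemble, $Q(1)=\sum_{j,k}|E(X_jX_k)|^2=n^{-2}$. The Gaussian Poincar\'e inequality bounds the variance of $E(RY)$ by $n^{-2}$ when $\|Y\|\le1$. Also, $\Av R$ is a scalar within $O(n^{-2})$ of $m$ (\cite{HT}). So $\Delta=O(Q(m)^{1/2})$, and the lower bound is attained up to a constant.

Next, let $X_i=N^{-1/2}u_i$, where the $u_i$ are self-adjoint unitaries with $u_iu_j=w_{ij}u_ju_i$, and non-empty products of distinct $u_i$ have trace zero. Choose the signs $w_{ij}$, $i<j$, independently with a small mean $q>0$. Almost surely $Q(1)=N^{-4}\Tr(w^4)\to q^4$, and $\mu_S$ converges to the $q$-Gaussian law (\cite{Sp}). This law has Jacobi parameters $1,\,1+q,\,1+q+q^2,\dots$, so its Cauchy transform at $z$ is
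\[
m_{SC}(z)+q\,m_{SC}(z)^2(z^2-4)^{-1/2}+O(q^2).
\]
By Lemma \ref{lindeberg} below, this is also the limit of $\Av E(R)$. Since $\Delta\ge|\Av E(R)-m|$, we get $\Delta\ge cQ(m)^{1/4}$ for large $N$.

\begin{example}
In Theorem \ref{eight}(ii), seven moments are not enough, and neither is girth eight.
\end{example}

Let $\mathbb F_N$ be the free group on $a_1,\dots,a_N$. In the wreath product $\mathbb F_N\wr\mathbb Z$, regard the $a_i$ as elements of the copy of $\mathbb F_N$ with index $0$, and let $t$ be the shift. Consider the subgroup generated by $f_i=a_it$. These generators are minimal, because the total exponent of each $a_i$ is a homomorphism to $\mathbb Z$.

A word in the $f_i^{\pm1}$ describes a walk on $\mathbb Z$ that writes $a_i$ on an edge when it crosses it upwards, and $a_i^{-1}$ when it crosses it downwards. The word is trivial exactly when the walk is closed and the product on every edge is trivial. Take a non-empty cyclically reduced word with this property. The walk uses at least two edges, since otherwise we would have a relation in $\mathbb F_N$. The highest edge is crossed in cyclically consecutive pairs of steps, and each pair writes $a_ia_j^{-1}$ with $i\ne j$. Hence this edge is crossed at least four times. The same is true of the lowest edge. So the girth is at least eight, and the first seven moments of $S$ converge to those of $\mu_{SC}$.

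However, $f_lf_i^{-1}$ and $f_j^{-1}f_k$ lie in different copies of $\mathbb F_N$, and so they commute. Put $X_i=(f_i+f_i^{-1})/\sqrt{2N}$ and rotate the word in (\ref{Q1}) to the form $(X_lX_i)(X_jX_k)(X_lX_i)^*(X_jX_k)^*$. Its expansion contains at least two trivial commutators. Therefore $Q(1)\ge2N^4/(2N)^4=1/8$. By (\ref{m8}) and (\ref{SG}) below, $\liminf E(S^8)\ge14+1/4$, and the semicircle law fails.

\begin{example}\label{ex3}
Without a sign condition, the spectral measure does not control $Q(1)$.
\end{example}

Let $\gamma_1,\dots,\gamma_N$ be anticommuting real symmetric matrices with $\gamma_i^2=1$, such that non-empty products of distinct $\gamma_i$ have trace zero. Let $\gamma_i^r$ act as $\gamma_i$ on the $r$-th factor of a fourfold tensor product. Let $\theta$ be uniformly distributed on the unit sphere of $\mathbb R^4$, and include the average over $\theta$ in $E$. Put
\[
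X_i=N^{-1/2}\sum_{r=1}^4\theta_r\gamma_i^r .
\]
Condition S holds, because changing the signs of $\gamma_i^1,\dots,\gamma_i^4$ preserves $E$. The variables $NX_i^2-1$ are bounded and orthogonal, so $\|V-1\|_4\to0$.

The four matrices $N^{-1/2}\sum_i\gamma_i^r$ commute and are distributed as independent signs. So $S$ has the law of $\pm\theta_1\pm\theta_2\pm\theta_3\pm\theta_4$. By rotation invariance this is the law of $2\theta_1$, which is exactly $\mu_{SC}$. On the other hand, put $w_{rs}=-1$ if $r=s$ and $w_{rs}=1$ otherwise. The terms of (\ref{Q1}) with distinct indices give
\[
\lim_{N\to\infty} Q(1)=E\sum_{s,t=1}^4\theta_s^2\theta_t^2\Big(\sum_{r=1}^4\theta_r^2w_{rs}w_{rt}\Big)^2\ge E\sum_{s=1}^4\theta_s^4\ge\frac14 .
\]
This is why the converse in Theorem \ref{main} is stated in terms of $\Delta$.

Now replace the sphere by a spherical design, that is, by a finite set with the same averages of polynomials up to a given degree $p$ (\cite{SZ}). Then $G$ is a real symmetric Gaussian matrix with eigenvalues $(N^{-1}\sum g_i^2)^{1/2}(\pm\theta_1\pm\dots\pm\theta_4)$. Its first $p$ moments converge to those of $\mu_{SC}$, but its limit law has finite support. So without the sign condition in Theorem \ref{eight}(i), no finite number of moments suffices.

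\section{Proofs of the Main Results}

\textbf{Outline of Proof:} We write $G-X_0=L+L^*$, where $L^*$ is a first order differential operator in the variables $g_i$. For free semicircle coefficients we would have $L^*bL=\Phi(b)$. For Gaussian coefficients there is a correction term, and H\"older's inequality bounds it by $Q(b)^{1/4}$ on smooth vectors. The error in the Dyson equation satisfies a linear equation whose source is this correction. The imaginary part of the Dyson equation provides a norm in which the linear equation is stable. For the converse, we read off $Q(m)$ from the first Hermite coefficients of $R$. After that we pass from $G$ to $S$ by the Lindeberg method and derive the remaining results.

Until the end of the proof of Theorem \ref{main}(i) we assume that $V\le1$ and $0<\eta\le1$. For a family $x=(x_1,\dots,x_N)$ in $\mathcal A$ put
\[
[x]=\max\Big(\Big\|\sum_ix_i^*x_i\Big\|,\Big\|\sum_ix_ix_i^*\Big\|\Big)^{1/2}.
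\]

\begin{lemma}\label{block}
(a) The map $\Psi(b)=\sum_ix_ibx_i^*$, applied to each entry of a block matrix, has norm at most $[x]^2$ in $L^p$ for $1\le p\le\infty$. In particular, $\Phi$ is a contraction.\newline
(b) The column $(x_i)$ has $L^4$ norm at most $[x]$. The matrices $(x_iy_k)_{i,k}$ and $(x_ky_i)_{i,k}$ have $L^4$ norms at most $[x][y]$.
\end{lemma}

\textbf{Proof:} Part (a) holds for $p=\infty$ by complete positivity, for $p=1$ by duality, and in general by interpolation. The fourth power of the $L^4$ norm of the column is $E((\sum x_i^*x_i)^2)\le[x]^4$. The first matrix is this column times a row of operator norm at most $[y]$. If $T$ is the second matrix, then $(TT^*)_{ij}=\Psi(y_iy_j^*)$, and so
\[
\|T\|_4^4\le[x]^4\sum_{i,j}\|y_iy_j^*\|_2^2=[x]^4\Big\|\sum_iy_i^*y_i\Big\|_2^2\le[x]^4[y]^4 .
\]
QED.

We call a function $u:\mathbb R^N\to\mathcal A$ \emph{smooth} if it has derivatives of all orders and they grow at most polynomially. Let $\partial_i=\partial/\partial g_i$ and $\langle u,w\rangle=\Av E(u^*w)$. By Gaussian integration by parts, $g_i-\partial_i$ is adjoint to $\partial_i$ on smooth functions. Hence the operators
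\[
Lu=\sum_iX_i(g_i-\partial_i)u,\qquad L^*u=\sum_iX_i\partial_iu
\]
are adjoint to each other. Their sum is left multiplication by $G-X_0$, and
\begin{equation}\label{hermite}
\Av(Lu)=0,\qquad \Av(g_jLu)=X_j\Av u .
\end{equation}
Since $\partial_i(g_j-\partial_j)=\delta_{ij}+(g_j-\partial_j)\partial_i$, for every $b\in\mathcal A$ we have
\begin{equation}\label{comm}
L^*bL=\Phi(b)+K_b,\qquad\text{where}\quad K_bu=\sum_{i,j}(g_j-\partial_j)X_ibX_j\,\partial_iu .
\end{equation}

\begin{lemma}\label{div}
If $v_1,\dots,v_N$ are smooth, then
\[
\Big\|\sum_{i,j}(g_j-\partial_j)X_ibX_j\,v_i\Big\|_2\le Q(b)^{1/4}\Big(\sup_g[v]+\sup_g\|(\partial_kv_i)_{i,k}\|_4\Big).
\]
\end{lemma}

\textbf{Proof:} Let $w$ be the column $M_bv$. Integration by parts and the Cauchy-Schwarz inequality give
\[
\Big\|\sum_j(g_j-\partial_j)w_j\Big\|_2^2=\sum_j\|w_j\|_2^2+\sum_{j,k}\langle\partial_kw_j,\partial_jw_k\rangle\le\sum_j\|w_j\|_2^2+\sum_{j,k}\|\partial_kw_j\|_2^2 .
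\]
The matrix $(\partial_kw_j)_{j,k}$ is the product of $M_b$ and $(\partial_kv_i)_{i,k}$. For each fixed $g$, apply H\"older's inequality $\|M_bT\|_2\le\|M_b\|_4\|T\|_4$ to both terms, and use (\ref{QM}) and Lemma \ref{block}(b). QED.

To keep track of derivatives, define
\[
\|u\|_*=\sup_g\|u\|+\eta\sup_g[\partial u]+\frac{\eta^2}{2}\sup_g\|(\partial_i\partial_ku)_{i,k}\|_4 .
\]
The product rule and Lemma \ref{block} show that $\|uw\|_*\le\|u\|_*\|w\|_*$ and $\|\Phi(u)\|_*\le\|u\|_*$. For the resolvent we have $\|R\|\le1/\eta$ and
\[
\partial_iR=RX_iR,\qquad \partial_i\partial_kR=(RX_i)(RX_kR)+(RX_k)(RX_iR).
\]
Hence $\|R\|_*\le3/\eta$ and $L^*R=\Phi(R)R$. Lemma \ref{div} with $v_i=\partial_iu$ gives
\begin{equation}\label{K}
\|K_bu\|_2\le2\eta^{-2}Q(b)^{1/4}\|u\|_* .
\end{equation}

We prove the upper bound for approximate solutions of the Dyson equation, since we will need them later.

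\begin{proposition}\label{stab}
Let $m\in\mathcal A$ be invertible with $\im(m^{-1})\ge\eta$. Put $d=z-X_0-m^{-1}-\Phi(m)$, and suppose that $\|d\|\le2/\eta$. Then, for every $Y\in\mathcal A$ with $\|Y\|\le1$,
\[
\|\Av R-m\|_2+\|\Phi((R-m)Y)\|_2\le C\eta^{-7}\beta,\qquad\text{where}\quad\beta=Q(m)^{1/4}+\|d\|_2 .
\]
\end{proposition}

\textbf{Proof:} Put $H=\im(m^{-1})$ and $h=-\im m$. Each of $\|m\|$, $\|h\|$ and $\|H^{-1}\|$ is at most $1/\eta$. A direct calculation, and the imaginary part of the definition of $d$, give
\begin{equation}\label{ward}
mHm^*=h,\qquad \Phi(h)=H-\eta+\im d .
\end{equation}
It follows that $\|H\|\le4/\eta$ and $\|mH\|^2\le\|H\|\,\|h\|\le4/\eta^2$.

Define
\[
\zeta=(\Phi(R)-\Phi(m)-d)R,\qquad u=H^{-1}\zeta .
\]
Then $\|u\|_*\le C\eta^{-3}$. The identity $(z-X_0)R-LR-\Phi(R)R=1$ can be written as
\begin{equation}\label{Rm}
R-m=mLR+m\zeta .
\end{equation}
Apply $L^*$ to both sides. Since $m$ does not depend on $g$, the left side becomes $\Phi(R)R$. By (\ref{comm}), we obtain
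\begin{equation}\label{linear}
\zeta=L^*m\zeta+K_mR-dR .
\end{equation}

We take the scalar product of (\ref{linear}) with $u$. On the left we get $\langle u,Hu\rangle$. For the first term on the right, the positivity of $H$, (\ref{comm}) and (\ref{ward}) give
\begin{align*}
2\re\langle u,L^*m\zeta\rangle&=2\re\langle m^*Lu,Hu\rangle\\
&\le\langle m^*Lu,Hm^*Lu\rangle+\langle u,Hu\rangle\\
&=\langle u,L^*hLu\rangle+\langle u,Hu\rangle\\
&=2\langle u,Hu\rangle-\eta\|u\|_2^2+\langle u,(\im d+K_h)u\rangle .
\end{align*}
The terms $\langle u,Hu\rangle$ cancel, and the Cauchy-Schwarz inequality leaves
\[
\eta\|u\|_2\le\|(\im d)u\|_2+\|K_hu\|_2+2\|K_mR\|_2+2\|dR\|_2 .
\]
By (\ref{K}) and the inequality $Q(h)\le Q(m)$, the right side is at most $C\eta^{-5}\beta$. Therefore
\begin{equation}\label{mzeta}
\|m\zeta\|_2\le\|mH\|\,\|u\|_2\le C\eta^{-7}\beta .
\end{equation}

By (\ref{hermite}) and (\ref{Rm}), $\Av R-m=\Av(m\zeta)$, which proves the first estimate. For the second, (\ref{Rm}) gives
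\[
\Phi((R-m)Y)=\sum_{i,j}(g_j-\partial_j)X_imX_j\,v_i+\Phi(m\zeta Y),\qquad v_i=RYX_i .
\]
Here $[v]\le1/\eta$. By Lemma \ref{block}(b), the matrix with entries $\partial_kv_i=(\partial_kR)(YX_i)$ has $L^4$ norm at most $\eta^{-2}$. So the first term is at most $2\eta^{-2}\beta$ by Lemma \ref{div}, and the second is bounded by (\ref{mzeta}). QED.

\bigskip

\textbf{Proof of Theorem \ref{main}(i):} The solution of (\ref{dyson}) satisfies $\im(m^{-1})\ge\eta$ and $d=0$. So the upper bounds follow from Proposition \ref{stab}.

For the lower bound, write $\Delta=\Delta(z)$. Taking $Y=1$ in the definition of $\Delta$, we find
\[
\|\Av R-m\|_2\le\|m\zeta\|_2\le\eta^{-2}\Delta .
\]
By (\ref{Rm}), it follows that $\|\Phi(m(LR)Y)\|_2\le2\eta^{-2}\Delta\|Y\|$ for every $Y\in\mathcal A$. Bessel's inequality for the orthonormal system $(g_j)$, together with (\ref{hermite}), gives
\[
\Big(\sum_j\|\Phi(mX_j(\Av R)Y)\|_2^2\Big)^{1/2}\le2\eta^{-2}\Delta\|Y\| .
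\]
Since $\sum_j\|X_jw\|_2^2\le\|w\|_2^2$ for every $w$, replacing $\Av R$ by $m$ changes the left side by at most $\eta^{-3}\Delta\|Y\|$. Hence
\begin{equation}\label{first}
\Big(\sum_j\|\Phi(mX_jmY)\|_2^2\Big)^{1/2}\le3\eta^{-3}\Delta\|Y\| .
\end{equation}

We now use the non-commutative Khintchine inequality in $L^1$ of Lust-Piquard and Pisier (\cite{LP}), in its dual form. It states that for every family $x$ there is a function $B:\{-1,1\}^N\to\mathcal A$ such that $\|B(\omega)\|\le C[x]$ for all $\omega$, and the mean of $\omega_kB(\omega)$ is $x_k$ for all $k$. Take $x_k=X_k$ and $Y=m^{-1}B(\omega)m^*$. By (\ref{dyson}), $\|Y\|\le C(1+\|z-X_0\|)\eta^{-2}$. Square (\ref{first}), take the mean over $\omega$, and apply Bessel's inequality for the system $(\omega_k)$. The result is
\[
Q(m)^{1/2}=\Big(\sum_{j,k}\|\Phi(mX_jX_km^*)\|_2^2\Big)^{1/2}\le C(1+\|z-X_0\|)\eta^{-5}\Delta .
\]
QED.

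\bigskip

Theorem \ref{main}(ii) follows from part (i) and the next lemma. As in \cite{K07}, we replace the summands one at a time. Here $X_k$ is replaced by $g_kX_k$, so the second order terms agree without any assumption.

\begin{lemma}\label{lindeberg}
Under Condition S, $|E((z-S)^{-1})-\Av E(R)|\le3\eta^{-4}\Lambda$.
\end{lemma}

\textbf{Proof:} Let $Z_k=X_0+\sum_{i<k}g_iX_i+\sum_{i>k}X_i$ and $r_t=(z-Z_k-tX_k)^{-1}$. For real $t$,
\[
r_t=r_0+t\,r_0X_kr_0+t^2(r_0X_k)^2r_0+t^3(r_0X_k)^3r_t .
\]
For fixed $g$, $r_0$ is a norm limit of polynomials in the $X_j$ with $j\ne k$. Hence $E(r_0X_kr_0)=0$. By H\"older's inequality, the trace of the last term is at most $|t|^3\eta^{-4}\|X_k\|_3^3$ in absolute value. Since $g_k$ is independent of $r_0$, $\Av g_k^2=1$ and $\Av|g_k|^3<2$, we get
\[
|\Av E(r_1)-\Av E(r_{g_k})|\le3\eta^{-4}\|X_k\|_3^3 .
\]
Summing over $k$ proves the lemma. QED.

\bigskip

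Let $m_\mu(z)=\int(z-x)^{-1}d\mu(x)$. We need the following variant of Bai's smoothing inequality (\cite{Ba}).

\begin{lemma}\label{smooth}
For every probability measure $\mu$ and $0<\eta\le1$,
\[
\rho(\mu,\mu_{SC})\le C\eta+C\int_{-4}^4|m_\mu(x+i\eta)-m_{SC}(x+i\eta)|\,dx .
\]
\end{lemma}

\textbf{Proof:} Let $F$ be the distribution function of $\mu-\mu_{SC}$, and let $a=\sup F$ and $b=-\inf F$. Both extrema are approached on $[-2,2]$, and $F(y)\ge F(x)-(y-x)$ for $y\ge x$. Let $F_\eta$ be the convolution of $F$ with the Cauchy density of scale $\eta$. This density gives mass $p>2/3$ to $[-2\eta,2\eta]$. For $x,y\in[-2,2]$ we have
\[
F_\eta(x+2\eta)\ge p(F(x)-4\eta)-(1-p)b,\qquad F_\eta(y-2\eta)\le p(F(y)+4\eta)+(1-p)a .
\]
Subtracting and optimizing over $x$ and $y$, we obtain $(2p-1)(a+b)-8\eta\le\int_{-4}^4|F_\eta'|$. Finally, $\pi F_\eta'(x)=-\im(m_\mu-m_{SC})(x+i\eta)$. QED.

\bigskip

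\textbf{Proof of Theorem \ref{BE}:} We may assume that $\varepsilon\le1$. The first step is a truncation. Let $p$ be the spectral projection of $V$ for $[0,2]$, let $e=1-p$, and let $X_i'=pX_ip$. Primes will mark the objects built from the $X_i'$. Since $x^2\le4(x-1)^4$ for $x\ge2$,
\[
E(e)\le E(eV)\le E(eV^2)\le4\varepsilon^4 .
\]
We have $V'=pVp-p\Phi(e)p\le2$ and $\|p\Phi(e)p\|_2^2\le2E(\Phi(e))=2E(eV)$. Hence $\|V'-1\|_2\le C\varepsilon$. Also,
\[
\|G-G'\|_2^2=\sum_i\left(\|eX_i\|_2^2+\|pX_ie\|_2^2\right)\le2E(eV)\le8\varepsilon^4 .
\]

Next, $M_1'=pM_1p-T$, where $T_{ji}=y_i^*y_j$ and $y_i=eX_ip$. The matrix $T$ is self-adjoint. For any vector $\xi=(\xi_j)$,
\[
|\langle\xi,T\xi\rangle|=\Big|\sum_{i,j}\langle y_i\xi_j,y_j\xi_i\rangle\Big|\le\sum_{i,j}\|y_i\xi_j\|^2\le2\|\xi\|^2 .
\]
Moreover, $\|T\|_2^2=\|\sum_iy_iy_i^*\|_2^2\le E(eV^2)$. Therefore $\|T\|_4^4\le16\varepsilon^4$ and $Q'(1)^{1/4}\le3\varepsilon$.

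Let $0<\eta\le1$. Apply Proposition \ref{stab} to the variables $X_i'/\sqrt2$ at the point $z/\sqrt2$, with $m=\sqrt2\,m_{SC}(z)$. Since $z=m_{SC}^{-1}+m_{SC}$ and $|m_{SC}|\le1$, its hypotheses hold with $d=m_{SC}(1-V')/\sqrt2$. We get $\|\Phi'(R'-m_{SC})\|_2\le C\eta^{-7}\varepsilon$. Now
\[
E(R')-m_{SC}=E\left(\Phi'(R'-m_{SC})\right)+E\left((1-V')(R'-m_{SC})\right),
\]
and $\|R-R'\|_2\le\eta^{-2}\|G-G'\|_2$. Consequently,
\[
\Av|E(R)-m_{SC}(z)|\le C\eta^{-7}\varepsilon .
\]
The first claim follows from Lemma \ref{smooth} with $\eta=\varepsilon^{1/8}$. Under Condition S, Lemma \ref{lindeberg} gives $|m_{\mu_S}(z)-m_{SC}(z)|\le C\eta^{-7}(\varepsilon+\Lambda)$, and the second claim follows in the same way. QED.

\bigskip

\textbf{Proof of Corollary \ref{multi}:} Let $a_1,\dots,a_k$ be Hermitian $p\times p$ matrices, and put $Y_i=\sum_sa_s\otimes X_i^s$. These variables satisfy Condition S, and their sum $\Lambda$ is $O(N^{-1/2})$. After scaling the $a_s$, we may assume that $\sum_iY_i^2\le1$ and $\sum_sa_s^2\le1$. Let $m$ be the $p\times p$ matrix that solves the Dyson equation $m^{-1}=z-\sum_sa_sma_s$. For the variables $Y_i$ and the element $m\otimes1$, we have
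\[
d=\sum_{s,t}a_sma_t\otimes\Big(\delta_{st}-\sum_iX_i^sX_i^t\Big),\qquad M_{m\otimes1}=\sum_{s,t}a_sma_t\otimes(X_i^sX_j^t)_{j,i} .
\]
Here $\|d\|\le2/\eta$, and $\|d\|_2\to0$ by (ii). Each matrix $(X_i^sX_j^t)_{j,i}$ is a corner of the matrix $M_1$ of the whole family, so $Q(m\otimes1)\to0$ by (iii). By Proposition \ref{stab} and Lemma \ref{lindeberg}, the spectral measure of $\sum_sa_s\otimes S^s$ converges weakly to that of the same expression in free semicircle variables.

In a moment of order $r$, only the $O(N^{r/2})$ terms in which no index occurs exactly once can be non-zero. So all moments are bounded, and therefore they converge. Given $s_1,\dots,s_p$, take
\[
a_s=\sum_{l:\,s_l=s}\left(t_le_{l,l+1}+\bar t_le_{l+1,l}\right),
\]
where the matrix units $e_{l,l'}$ are indexed modulo $p$. The $p$-th moment is a polynomial in the $t_l$ and $\bar t_l$, and its coefficient at $t_1\cdots t_p$ is $E(S^{s_1}\cdots S^{s_p})$. QED.

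\bigskip

\textbf{Proof of Theorem \ref{eight}:} In case (i), write $G=\sum g_iX_i$ with real symmetric $X_i$. In case (ii), let $X_i=D^{-1/2}(f_i+f_i^{-1})$, or $X_i=D^{-1/2}f_i$ if $f_i$ is an involution. In both cases $E(V)=1$. By Wick's formula,
\[
\Av E(G^8)=\sum_\pi t(\pi),
\]
where $\pi$ runs over the pairings of eight points, and $t(\pi)$ is the sum of $E(X_{i_1}\cdots X_{i_8})$ over all indices that are constant on the pairs of $\pi$. Every $t(\pi)$ is non-negative. In case (i) it is a normalized sum of products of covariances, and in case (ii) it counts trivial words.

The fourteen non-crossing pairings contribute
\[
2E(V^4)+4E(\Phi(V)^2)+8E(V^2\Phi(V)).
\]
Since $E(\Phi(V))=E(V^2)\ge1$, we have $E(\Phi(V)^2)\ge1$. For the last term, consider left and right multiplication by $V$ on $L^2(\mathcal A)$, and let $\nu$ be the sum of their joint spectral measures at the vectors $X_i$. Then
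\[
\int f(x)g(y)\,d\nu=E\left(f(V)\Phi(g(V))\right).
\]
So $\nu$ is a probability measure, and both of its marginals are $x\,d\mu_V(x)$. In particular, $\int x^{-1}d\nu=\int y^{-1}d\nu\le1$. The inequality of arithmetic and geometric means gives $x^2y+2x^{-1}+y^{-1}\ge4$. Hence $E(V^2\Phi(V))\ge1$.

Among the crossing pairings, $\{1,4\}\{2,7\}\{3,6\}\{5,8\}$ and its rotation $\{2,5\}\{3,8\}\{4,7\}\{1,6\}$ each contribute $Q(1)$. Finally, $x^4-1-4(x-1)\ge(x-1)^4$ for $x\ge0$, so $E(V^4)\ge1+\|V-1\|_4^4$. Altogether,
\begin{equation}\label{m8}
\Av E(G^8)\ge14+2\|V-1\|_4^4+2Q(1).
\end{equation}
Together with Theorem \ref{BE}, this proves (i).

In case (ii), minimality implies Condition S. We have $N\le D\le2N$ and $\|X_i\|\le2D^{-1/2}$, so $\Lambda\le8D^{-1/2}$. Expand $E(S^8)$ and $\Av E(G^8)$. Terms in which some index occurs exactly once vanish in both expansions. Terms with four distinct indices, each occurring twice, are the same in both. There are $O(D^3)$ other terms, each of size $O(D^{-4})$. Thus
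\begin{equation}\label{SG}
E(S^8)=\Av E(G^8)+O(D^{-1}).
\end{equation}
The bound in (ii) follows from (\ref{m8}), (\ref{SG}) and Theorem \ref{BE}.

The same counting shows that $E(S^{10})\le C$. Therefore weak convergence to $\mu_{SC}$ implies $E(S^8)\to14$. If the girth is at least nine, then $D^4E(S^8)$ is the number of closed walks of length eight from a vertex of the $D$-regular tree, which is $14D^4+O(D^3)$. QED.

\section{Concluding Remarks}

Three facts drive the proof. First, the correction term in $L^*bL=\Phi(b)+K_b$ applies $M_b$ to a gradient, and for smooth functions this is controlled by the $L^4$ norm of $M_b$. Second, the energy estimate needs this control for just two vectors, $R$ and $u$, and for $b=m$ and $b=\im m$. This is why a single quantity suffices and why the dependence on $\eta$ is polynomial. Third, under the singleton condition, multiplying the summands by Gaussian scalars changes the Cauchy transform only at third order.

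We have not tried to optimize the powers of $\eta$. The best exponent of $Q(1)$ in Theorem \ref{BE} lies between $1/32$ and, by Example \ref{ex1}, $1/4$. We do not know its value. It would also be interesting to know whether a quantity of finite order can govern the local law at the scale of individual eigenvalues.

\begin{thebibliography}{99}

\bibitem{AEK} O. Ajanki, L. Erd\H{o}s and T. Kr\"uger. Stability of the matrix Dyson equation and random matrices with correlations. \emph{Probab. Theory Related Fields} 173 (2019).

\bibitem{Au} M. Austern. A free central-limit theorem for dynamical systems. arXiv:2005.10923.

\bibitem{Ba} Z. D. Bai. Convergence rate of expected spectral distributions of large random matrices, I. \emph{Ann. Probab.} 21 (1993).

\bibitem{BBH} A. S. Bandeira, M. T. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234 (2023).

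\bibitem{BKNPW} A. S. Bandeira, D. Kunisky, P. Nizi\'c-Nikolac, L. Pesenti and R. Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982.

\bibitem{BM} M. Banna and T. Mai. Berry-Esseen bounds for the multivariate $\mathcal B$-free CLT and operator-valued matrices. \emph{Trans. Amer. Math. Soc.} 376 (2023).

\bibitem{Bi} P. Biane. Permutation model for semi-circular systems and quantum random walks. \emph{Pacific J. Math.} 171 (1995).

\bibitem{BS} M. Bo\.zejko and R. Speicher. Interpolations between bosonic and fermionic relations given by generalized Brownian motions. \emph{Math. Z.} 222 (1996).

\bibitem{COY} G. C\'ebron, P. Oliveira Santos and P. Youssef. Graphon-theoretic approach to central limit theorems for $\epsilon$-independence. arXiv:2411.13062.

\bibitem{CGW} F. R. K. Chung, R. L. Graham and R. M. Wilson. Quasi-random graphs. \emph{Combinatorica} 9 (1989).

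\bibitem{EKS} L. Erd\H{o}s, T. Kr\"uger and D. Schr\"oder. Random matrices with slow correlation decay. \emph{Forum Math. Sigma} 7 (2019).

\bibitem{Fe} G. Fendler. Central limit theorems for Coxeter systems and Artin systems of extra large type. arXiv:math/0311076.

\bibitem{HT} U. Haagerup and S. Thorbj{\o}rnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group. \emph{Ann. of Math.} 162 (2005).

\bibitem{HRS} J. W. Helton, R. Rashidi Far and R. Speicher. Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. \emph{Int. Math. Res. Not.} (2007).

\bibitem{K07} V. Kargin. A proof of a non-commutative central limit theorem by the Lindeberg method. \emph{Electron. Commun. Probab.} 12 (2007).

\bibitem{KNPS} T. Kemp, I. Nourdin, G. Peccati and R. Speicher. Wigner chaos and the fourth moment. \emph{Ann. Probab.} 40 (2012).

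\bibitem{Le} F. Lehner. Computing norms of free operators with matrix coefficients. \emph{Amer. J. Math.} 121 (1999).

\bibitem{LP} F. Lust-Piquard and G. Pisier. Non commutative Khintchine and Paley inequalities. \emph{Ark. Mat.} 29 (1991).

\bibitem{Mc} B. D. McKay. The expected eigenvalue distribution of a large regular graph. \emph{Linear Algebra Appl.} 40 (1981).

\bibitem{NP} D. Nualart and G. Peccati. Central limit theorems for sequences of multiple stochastic integrals. \emph{Ann. Probab.} 33 (2005).

\bibitem{SZ} P. D. Seymour and T. Zaslavsky. Averaging sets: a generalization of mean values and spherical designs. \emph{Adv. Math.} 52 (1984).

\bibitem{Sp} R. Speicher. A non-commutative central limit theorem. \emph{Math. Z.} 209 (1992).

\bibitem{Tr} J. A. Tropp. Second-order matrix concentration inequalities. \emph{Appl. Comput. Harmon. Anal.} 44 (2018).

\bibitem{V85} D. Voiculescu. Symmetries of some reduced free product $C^*$-algebras. \emph{Lecture Notes in Math.} 1132, Springer (1985).

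\bibitem{V95} D. Voiculescu. Operations on certain non-commutative operator-valued random variables. \emph{Ast\'erisque} 232 (1995).

\end{thebibliography}

\end{document}
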